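# AN IDENTIFICATION LIMIT FOR THE DRIFT COEFFICIENT OF A DIFFUSION PROCESS IN THE PRESENCE OF SEQUENTIALLY UNBIASED MEASUREMENT ERROR

Claude

*Autonomous unpublished manuscript*

## Abstract

The drift of a stationary diffusion can be estimated from noisy observations taken at spacing $\Delta$ over a time span $T$. Lee (2014) showed that a kernel estimator built from block averages behaves as if there were no noise, provided that the errors are independent of each other and of the process, and that $\Delta$ tends to zero quickly.

We determine the best possible accuracy when each error is only required to have mean zero and bounded variance given the history of the system. For smooth, uniformly elliptic diffusions with Ornstein–Uhlenbeck tails and small $\Delta$, we show that a diffusion and its own forecast at a horizon of order $\sqrt\Delta$ can produce identical observations forever. Their drifts differ unless the drift is affine, and the forecast can be given independent Gaussian errors. Over a class of uniformly elliptic, mean-reverting diffusions whose drift has $\beta\ge2$ bounded derivatives, the minimax error at a point is of order $T^{-\beta/(2\beta+1)}+\sqrt\Delta$, once any fixed amount of correlation between an error and the next Brownian increment is allowed. For $\beta\ge3$ we find the exact constant when the second term dominates.

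# Chapter 1. Introduction

We study the scalar diffusion

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1.1}$$

observed with additive errors. A measurement may be unbiased when it is made and yet be related to what the process does next. This happens, for instance, if traders react to a reported price. Our question is how much such measurements reveal about $\mu$.

This chapter collects the standard facts that we use. Earlier work is reviewed in Section 2.1. Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 1.1 Diffusion Processes

**Lemma 1.1** *Let $d\xi_t=b(\xi_t)dt+dW_t$, where $b$ has bounded derivatives of every positive order, and let $P_t$ be the transition semigroup. If $g\in C^1$ has a bounded derivative, then*

$$(P_tg)'(x)=\mathbb E_x\Big(g'(\xi_t)e^{\int_0^tb'(\xi_v)dv}\Big),\qquad \operatorname{Var}_x g(\xi_t)\le t\,e^{2t\|b'\|_\infty}\|g'\|_\infty^2 .$$

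The first formula comes from differentiating the flow. The second follows from the first and from $g(\xi_t)-P_tg(x)=\int_0^t(P_{t-v}g)'(\xi_v)dW_v$.

**Theorem 1.1 (Muckenhoupt, 1972; Bakry, Gentil, and Ledoux, 2014, Sections 4.2 and 4.5)** *Let $X$ be a stationary solution of (1.1) with Lipschitz coefficients, $\sigma\ge\underline\sigma>0$, and density $f$. Suppose that $\int_y^\infty f\cdot\int_0^y(1/f)\le A$ for all $y>0$, and that the same holds for $f(-\,\cdot)$. Then, for $g\in L^2(f)$,*

$$|\operatorname{Cov}(g(X_0),g(X_t))|\le e^{-\underline\sigma^2t/(8A)}\operatorname{Var}g(X_0).$$

## 1.2 Moment Inequalities

**Theorem 1.2 (Brascamp and Lieb, 1976)** *If $Z\in\mathbb R^d$ has density $e^{-g}$, where $g\in C^2$ has Hessian at least $\alpha\,\mathrm{Id}$ with $\alpha>0$, then $\operatorname{Var}F(Z)\le\alpha^{-1}\mathbb E|\nabla F(Z)|^2$ for $F\in C^1$.*

**Theorem 1.3 (von Bahr and Esseen, 1965)** *For martingale differences $V_j$ and $1\le\nu\le2$, we have $\mathbb E|\sum_jV_j|^\nu\le2\sum_j\mathbb E|V_j|^\nu$.*

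# Chapter 2. An Identification Limit for the Drift Coefficient

## 2.1 Introduction

Bandi and Phillips (2003) developed the limit theory of kernel drift estimators without measurement error. Lee (2014) recovered their limit distribution from noisy data by averaging in blocks; see also Lee, Greenwood, Heckman, and Wefelmeyer (2017). Schmisser (2011) bounded the risk of penalized least squares drift estimators from noisy data. Nakakita and Uchida (2018) treated parametric models, and Maillet and Szymanski (2024) treated the invariant density. These papers take the errors to be independent of the process.

Hansen and Lunde (2006) gave empirical evidence against that independence. Kalnina and Linton (2008) showed that integrated volatility can still be estimated consistently when the errors are correlated with the Brownian increments. For a random walk observed with noise, it has long been known that this correlation is not identified by the autocovariances (Watson, 1986; Hasbrouck, 1993). We have found no earlier result on what this means for a nonlinear drift.

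Our starting point is a detail of Lee's estimator. Its kernel weight uses block $j$, while its slope uses blocks $j+1$ and $j+2$. The shift was introduced to simplify the proof. It also means that the errors in the slope are centered given the weight as soon as each error is centered given the past. It is therefore natural to ask what can be achieved under that assumption alone.

Section 2.2 states the answer. Section 2.3 compares it with earlier results, and Section 2.4 chooses the tuning parameters. The proofs are in Sections 2.5 to 2.7.

## 2.2 Statement of the Main Results

We observe $Y_i=X_{i\Delta}+\varepsilon_i$ for $0\le i<n$, and we write $T=n\Delta$. The point of estimation is taken to be $0$.

**Definition 2.1** *The errors are sequentially unbiased with bounds $(v,\lambda)$ if there is a filtration $\{\mathcal F_t\}$ such that $X$ is adapted, $W$ is an $\{\mathcal F_t\}$-Brownian motion, $\varepsilon_i$ is $\mathcal F_{(i+1)\Delta}$-measurable, and almost surely*

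$$\mathbb E(\varepsilon_i|\mathcal F_{i\Delta})=0,\quad \mathbb E(\varepsilon_i^2|\mathcal F_{i\Delta})\le v,\quad \big|\mathbb E\big(\varepsilon_i(W_{(i+1)\Delta}-W_{i\Delta})\,\big|\,\mathcal F_{i\Delta}\big)\big|\le\lambda\sqrt\Delta. \tag{2.1}$$

Fix an integer $\beta\ge2$ and constants $M,\tau>0$, $\kappa\in[0,1]$ and $0<\underline\sigma<\bar\sigma$. Also fix $L>2+M\max_{0\le k\le\beta}\sup_y|(d/dy)^ke^{-y^2/2}|$, so that the class below contains our examples.

**Assumption 2.1** *The process $X$ is a stationary solution of (1.1), with $\mu\in C^\beta$, $\sigma\in C^1$, and*

$$|\mu(0)|\le L,\quad |\mu''(0)|\le M,\quad \max_{1\le k\le\beta}\|\mu^{(k)}\|_\infty\le L,\quad \underline\sigma\le\sigma\le\bar\sigma,\quad \|\sigma'\|_\infty\le L.$$

*In addition, $\mu(y)\operatorname{sgn}(y)\le-1$ for $|y|\ge L$.*

**Assumption 2.2** *The errors are sequentially unbiased with bounds $(\tau^2,\kappa\tau)$.*

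Lee's independent errors satisfy Assumption 2.2 with $\kappa=0$. When $\kappa=1$, the third condition in (2.1) follows from the second.

Our construction uses the following condition in place of Assumption 2.1.

**Assumption 2.3** *The functions $\mu$ and $\sigma>0$ are infinitely differentiable. On each side of some bounded interval, $\sigma$ is constant and $\mu$ is affine with negative slope.*

Under Assumption 2.3, the forecast $\phi_s(y)\equiv\mathbb E_y(X_s)$ is a smooth increasing bijection of $\mathbb R$. The process $\phi_s(X_t)$ is a diffusion whose coefficients $(\mu_s,\sigma_s)$ are given by

$$\mu_s(\phi_s(y))=\mathbb E_y\,\mu(X_s),\qquad \sigma_s(\phi_s(y))=\sigma(y)\phi_s'(y). \tag{2.2}$$

These facts are verified in Section 2.5.1.

**Theorem 2.1** *Suppose Assumption 2.3 holds. Fix $\tau>0$, $\varrho\in[0,1]$ and $\theta>0$ such that*

$$a_-\equiv\theta\inf\sigma-\varrho>0,\qquad a_+\equiv\theta\sup\sigma-\varrho<1,$$

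*and put $s=\theta\tau\sqrt\Delta$. For all sufficiently small $\Delta$, one probability space carries stationary diffusions $X$ and $\tilde X$, with coefficients $(\mu,\sigma)$ and $(\mu_s,\sigma_s)$, and errors such that*

$$X_{i\Delta}+\varepsilon_i=\tilde X_{i\Delta}+\tilde\varepsilon_i\qquad\text{for every } i\ge0. \tag{2.3}$$

*The following hold with $C$ independent of $\Delta$.*

1. *The $\varepsilon_i$ are sequentially unbiased for $X$ with bounds $\big(\tau^2(1+a_+^2-a_-^2)+Cs,\ a_+\tau+Cs\big)$.*
2. *The $\tilde\varepsilon_i$ are sequentially unbiased for $\tilde X$, in its own choice of filtration, with bounds $(\tau^2+Cs,\ \varrho\tau+Cs)$. If $\varrho=0$, they are independent $N(0,\tau^2)$ variables, independent of the whole process $\tilde X$.*
3. *For each $z$, $\ \mu_s(z)-\mu(z)=\frac12\sigma^2(z)\mu''(z)\,s+o(s)$ as $\Delta\to0$.*

With $\varrho=0$, the second model satisfies all of Lee's assumptions on the process and the errors. Taking $\theta$ small makes the correlation in the first model as weak as we wish. Even an infinite record cannot distinguish the two.

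We next define an estimator that matches this obstruction. For a block size $r$ and a bandwidth $h$, let

$$\bar Y_j=\frac1r\sum_{i=jr}^{jr+r-1}Y_i,\qquad \ell=r\Delta,\qquad \eta=\sqrt{\ell+1/r},\qquad q=2\beta+4.$$

Define $\bar X_j$, $\bar W_j$ and $\bar\varepsilon_j$ in the same way. Choose Lipschitz kernels $K_0,\dots,K_{\beta-1}$, supported in $[-1,1]$, with $\int K_a(v)v^kdv=1\{a=k\}$ for $0\le a,k<\beta$. Suitable polynomials multiplied by $(1-v^2)_+$ have this property.

**Definition 2.2** *Let $I_j$ be the indicator that $|\bar Y_{j-l}|\le2h$ for all $0\le l<q$. Put*

$$Z_{ja}=I_jK_a(\bar Y_j/h),\qquad S_j=\frac{\bar Y_{j+2}-\bar Y_{j+1}}{\ell},\qquad Q_{jk}=\prod_{l=1}^k\bar Y_{j+l},\qquad Q_{j0}=1.$$

*With $j$ ranging over $q-1\le j<\lfloor n/r\rfloor-\beta$, solve*

$$\sum_jZ_{ja}\Big(S_j-\sum_{k=0}^{\beta-1}\hat\vartheta_kQ_{jk}\Big)=0,\qquad 0\le a<\beta. \tag{2.4}$$

*The estimator $\hat\mu$ is $\hat\vartheta_0$ truncated to $[-L,L]$. It is $0$ if the system is singular.*

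**Theorem 2.2** *Suppose Assumptions 2.1 and 2.2 hold, and let*

$$\Gamma=\tfrac12\kappa\tau\sigma(0)|\mu''(0)|\sqrt\Delta,\qquad \mathcal E=h^\beta+\ell+\eta^2h+\frac{\eta}{\sqrt{\ell Th}}.$$

*For each $\omega>0$ there are $c_\omega,C_\omega>0$, depending only on $\omega$, the kernels and the constants in the assumptions, such that*

$$\mathbb E|\hat\mu-\mu(0)|\le(\|K_0\|_1+\omega)\,\Gamma+C_\omega\mathcal E$$

*whenever $h\le c_\omega$, $\eta\le c_\omega h$ and $Th\ge1$.*

Let $\mathcal R(n,\Delta)=\inf\sup\mathbb E|\check\mu-\mu(0)|$. The infimum is over all estimators $\check\mu$ based on $Y_0,\dots,Y_{n-1}$, and the supremum is over all models satisfying Assumptions 2.1 and 2.2.

**Theorem 2.3** *The minimax risk has the following properties.*

1. *If $\kappa>0$, then for all large $T$ and small $\Delta$,*
$$\mathcal R(n,\Delta)\asymp T^{-\beta/(2\beta+1)}+\sqrt\Delta .$$
2. *For every $\kappa\in[0,1]$, $\ \liminf_{\Delta\to0}\inf_n\mathcal R(n,\Delta)/\sqrt\Delta\ge\frac12\kappa\tau\bar\sigma M$.*
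3. *If $\beta\ge3$, $\Delta\to0$ and $T^{-\beta/(2\beta+1)}=o(\sqrt\Delta)$, then for every $\kappa\in[0,1]$,*
$$\frac{\mathcal R(n,\Delta)}{\sqrt\Delta}\longrightarrow\frac12\kappa\tau\bar\sigma M.$$

For example, suppose that $\kappa>0$ and $\Delta=n^{-\delta}$ with $0<\delta<1$. The noise-free rate $T^{-\beta/(2\beta+1)}$ is attainable if and only if $\delta\ge2\beta/(4\beta+1)$. For $\beta=2$ this is $\delta\ge4/9$.

## 2.3 Comparison to the Existing Results

Inequalities (2.6), (2.8) and (2.10) of Lee (2014), which give the range of his limit theorem for power-law sequences, force $\delta>32/37$. Theorem 2.3 extends the rate $T^{-2/5}$ to $\delta\ge4/9$ and to a larger class of errors. It also shows that no estimator can go further in that class. Our conditions on the coefficients are stronger than Lee's growth conditions, and we prove a uniform risk bound rather than a limit distribution.

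The $\sqrt\Delta$ lower bound is a statement about the larger class. Conclusion 3 with $\kappa=0$ shows that, for $\beta\ge3$, independent errors do not impose it. The bound therefore measures what is lost by giving up independence, and no additional smoothness makes up for the loss.

The closest earlier idea to Theorem 2.1 is the linear one mentioned in Section 2.1. If $X$ is Brownian motion, the increments of $X_{i\Delta}-k(X_{(i+1)\Delta}-X_{i\Delta})$ have the same law as those of Brownian motion plus independent noise with law $N(0,k(k+1)\Delta)$. In that example the drift is unchanged, and matching covariances is enough. For a nonlinear drift we must match the whole law of a non-Gaussian sequence, and the drift changes.

Our estimator keeps Lee's block averages and shifted slope, with two additions. First, products of different blocks estimate powers of the state, in the spirit of the repeated-measurement method of Hausman, Newey, Ichimura, and Powell (1991). Second, $I_j$ prevents one large error from placing a distant state in the kernel window. This is why two moments of the errors suffice.

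## 2.4 Bandwidth Choices

We derive the upper bounds of Theorem 2.3 from Theorem 2.2.

### 2.4.1 Choice for the optimal rate

Take $\omega=1$, $r=\lceil\Delta^{-1/2}\rceil$ and $h=\max\{T^{-1/(2\beta+1)},A\Delta^{1/(2\beta)}\}$. Then $\ell\asymp\eta^2\asymp\sqrt\Delta$. Since $\beta\ge2$, a large constant $A$ ensures $\eta\le c_\omega h$. Theorem 2.2 gives a risk of at most $C(T^{-\beta/(2\beta+1)}+\sqrt\Delta)$.

### 2.4.2 Choice for the optimal constant

In the setting of conclusion 3, fix $\gamma>0$ and take $r=\lceil\gamma\Delta^{-1/2}\rceil$ and $h=(\gamma\sqrt\Delta)^{1/\beta}$. Then $\eta/h\to0$ because $\beta\ge3$, and $Th\Delta\to\infty$ by hypothesis. Thus $\mathcal E/\sqrt\Delta\to2\gamma$. Letting $\gamma\to0$ and then $\omega\to0$ gives

$$\limsup\mathcal R(n,\Delta)/\sqrt\Delta\le\tfrac12\kappa\tau\bar\sigma M\,\|K_0\|_1 .$$

Finally, $\|K_0\|_1$ can be made arbitrarily close to $1$. Let $K$ be a Lipschitz probability density supported in $[-d,d]$, where $d\le1$. Then $K-\sum_{k=1}^{\beta-1}\big(\int v^kK(v)dv\big)K_k$ is an admissible choice of $K_0$, and its $L^1$ norm is at most $1+Cd$.

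## 2.5 Proof of Theorem 2.1

### 2.5.1 Structure of the proof

We first pass to a unit diffusion coefficient. Let $\psi'=\sigma\circ\psi$ with $\psi(0)=0$, and let $b=(\mu/\sigma-\sigma'/2)\circ\psi$. If $d\xi=b(\xi)dt+dW$, then $\psi(\xi)$ solves (1.1). Both $b$ and $\psi$ are smooth and affine in each tail. Write $P_t$, $p_t$ and $\pi$ for the semigroup, transition density and stationary density of $\xi$.

Put $\psi_s=P_s\psi=\phi_s\circ\psi$. Differentiating the flow shows that $\psi_s$ is smooth, and Lemma 1.1 bounds $\psi_s'$ above and away from zero. Hence $\phi_s$ is a smooth increasing bijection. The backward equation gives $\mu\phi_s'+\frac12\sigma^2\phi_s''=\partial_s\phi_s=\mathbb E_y\mu(X_s)$, so Itô's formula yields (2.2). With $z=\phi_s(y)$, it follows that

$$\mu_s(z)-\mu(z)=\mathbb E_y\,\mu(X_s)-\mu(\mathbb E_yX_s). \tag{2.5}$$

For fixed $z$ we have $y\to z$, $\operatorname{Var}_yX_s=\sigma^2(z)s+o(s)$ and $\mathbb E_y|X_s-z|^3=O(s^{3/2})$. Taylor's formula proves conclusion 3.

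For the other conclusions, we split a time interval of length $s+\Delta$ in two ways. With $\varphi$ the standard normal density, consider the laws

$$\begin{aligned}
\Pi_1&:\quad (U,\xi,\xi')\ \sim\ \pi(u)\,p_s(u,x)\,p_\Delta(x,x'),\\
\Pi_2&:\quad (U,U',\xi',N)\ \sim\ \pi(u)\,p_\Delta(u,u')\,p_s(u',x')\,\varphi(z).
\end{aligned}$$

They give $(U,\xi')$ the same distribution. Define

$$\zeta=\varrho\tau\Delta^{-1/2}\{U'-\mathbb E(U'|U)\}+\tau\sqrt{1-\varrho^2}\,N.$$

In Section 2.5.3 we construct a law of $(U,\xi,U',\xi',N)$ with marginals $\Pi_1$ and $\Pi_2$ under which $\Psi\equiv\mathbb E(\zeta|U,\xi,\xi')$ satisfies

$$\mathbb E(\Psi|U,\xi)=\psi(\xi)-\psi_s(U), \tag{2.6}$$

$$\operatorname{Var}(\Psi|U,\xi)\le(a_+\tau+Cs)^2, \tag{2.7}$$

$$\operatorname{Var}(\zeta|U,\xi,\xi')\le\tau^2(1-a_-^2)+Cs. \tag{2.8}$$

We now show that these statements imply the theorem. The argument uses the intertwining idea of Rogers and Pitman (1981) and Diaconis and Fill (1990).

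Draw $(U_0,\xi_0)$ from $\pi(u)p_s(u,x)$. Given the past, draw $(U_{i+1},\xi_{i+1},N_i)$ from the conditional law of $(U',\xi',N)$ given $(U,\xi)=(U_i,\xi_i)$. Under $\Pi_2$ the pair $(U',\xi')$ has density $\pi(u')p_s(u',x')$, so the chain $(U_i,\xi_i)$ is stationary. It has two further properties.

First, by $\Pi_1$, the density of $\xi_{i+1}$ given the entire past is $p_\Delta(\xi_i,\cdot)$.

Second, let $\mathcal U_i$ be generated by $U_0,\dots,U_i,N_0,\dots,N_{i-1}$. We claim that $\xi_i$ has density $p_s(U_i,\cdot)$ given $\mathcal U_i$. This holds for $i=0$. If it holds for $i$, then by $\Pi_2$ the density of $(U_{i+1},\xi_{i+1},N_i)$ given $\mathcal U_i$ is

$$p_\Delta(U_i,u')\,p_s(u',x')\,\varphi(z).$$

This proves the claim for $i+1$. It also shows that $\{U_i\}$ is a Markov chain with transition density $p_\Delta$, and that the $N_i$ are independent standard normal variables, independent of that chain.

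Interpolate $\{\xi_i\}$ and $\{U_i\}$ by diffusion bridges of duration $\Delta$, drawn independently given the discrete variables. This gives two stationary copies $\xi(t)$ and $U(t)$ of the diffusion. Let $\zeta_i$ be $\zeta$ evaluated at $(U_i,U_{i+1},N_i)$, and set

$$X_t=\psi(\xi(t)),\qquad \tilde X_t=\psi_s(U(t)),\qquad \tilde\varepsilon_i=\zeta_i,\qquad \varepsilon_i=\zeta_i-\{\psi(\xi_i)-\psi_s(U_i)\}.$$

Then (2.3) holds.

Let $\mathcal F_t$ be generated by $\{\xi(v):v\le t\}$ and $\mathcal U_{\lfloor t/\Delta\rfloor}$. By the first property, given $\mathcal F_{i\Delta}$ the next segment of $\xi(\cdot)$ is the diffusion started at $\xi_i$. Inside that time interval, the filtration grows only through this segment. Hence $W_t=\xi(t)-\xi(0)-\int_0^tb(\xi(v))dv$ is an $\{\mathcal F_t\}$-Brownian motion.

The error $\varepsilon_i$ is $\mathcal F_{(i+1)\Delta}$-measurable, and it is conditionally centered by (2.6). Adding (2.7) and (2.8) bounds its conditional variance. Given $\mathcal F_{i\Delta}$ and $\xi_{i+1}$, the next increment of $W$ is independent of $\zeta_i$. We may therefore replace $\zeta_i$ by $\Psi$ in the conditional covariance, which is at most $(a_+\tau+Cs)\sqrt\Delta$ in absolute value by (2.7). This proves conclusion 1.

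For conclusion 2, use the filtration generated by $\{U(v):v\le t\}$ and $\mathcal U_{\lfloor t/\Delta\rfloor}$. The $N_i$ are independent of $U(\cdot)$, and $\operatorname{Var}(U'|U)\le\Delta(1+C\Delta)$ by Lemma 1.1. The bounds follow from the definition of $\zeta$ and the Cauchy–Schwarz inequality. If $\varrho=0$, then $\tilde\varepsilon_i=\tau N_i$.

### 2.5.2 Preliminary lemmas

The representation in the first lemma is classical (Dacunha-Castelle and Florens-Zmirou, 1986). We need derivative bounds that are uniform in space.

**Lemma 2.1** *Let $A'=b$. For all sufficiently small $t$,*

$$p_t(u,x)=(2\pi t)^{-1/2}\exp\Big\{A(x)-A(u)-\frac{(x-u)^2}{2t}-H_t(u,x)\Big\},$$

*where $H_t\in C^2(\mathbb R^2)$ has all second partial derivatives bounded by $Ct$.*

**Proof:** Put $V=(b^2+b')/2$. This function is bounded below and has a bounded second derivative. Girsanov's theorem and Itô's formula give the representation with

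$$e^{-H_t}=\mathbb E\,e^{-\mathcal V},\qquad \mathcal V=\int_0^tV\big(u+(x-u)v/t+B^\circ_v\big)dv,$$

where $B^\circ$ is a Brownian bridge on $[0,t]$. Let a star denote the law tilted by $e^{-\mathcal V}$. For partial derivatives $\partial,\partial'$ in $(u,x)$,

$$\partial\partial'H_t=\mathbb E^*(\partial\partial'\mathcal V)-\operatorname{Cov}^*(\partial\mathcal V,\partial'\mathcal V).$$

The first term is at most $t\|V''\|_\infty$ in absolute value.

For the second, truncate the expansion of $B^\circ$ in the orthonormal sine basis of $L^2[0,t]$. Its coefficients are independent normal variables with variances at most $t^2/9$. For small $t$, their tilted negative log-density has Hessian at least $(9t^{-2}-\|V''\|_\infty)\mathrm{Id}\ge t^{-2}\mathrm{Id}$. The gradient of $\partial\mathcal V$ in these coefficients has squared norm at most $t\|V''\|_\infty^2$. Theorem 1.2 gives $\operatorname{Var}^*(\partial\mathcal V)\le t^3\|V''\|_\infty^2$.

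The truncation is removed by dominated convergence. Indeed, $\mathcal V$ is bounded below, and for fixed $(u,x)$ we have $|\partial\mathcal V|\le C(1+\|B^\circ\|_{L^2})$ for every truncation. ■

The next lemma is the one-dimensional case of the contraction theorem of Caffarelli (2000).

**Lemma 2.2** *A probability density $e^{-g}$ with $g\in C^2$ and $0<\alpha\le g''\le\alpha'$ is the density of $F(Z)$, where $Z$ is standard normal and $\alpha'^{-1/2}\le F'\le\alpha^{-1/2}$. Its variance lies in $[1/\alpha',1/\alpha]$.*

**Proof:** Let $I(t)$ be the density at its $t$-quantile, and let $I_0$ be the same function for the standard normal law. Both vanish at $0$ and $1$, and $I''=-g''/I$ and $I_0''=-1/I_0$. At a negative minimum of $I-\sqrt\alpha I_0$ the second derivative would be negative, which is impossible. So $I\ge\sqrt\alpha I_0$, and similarly $I\le\sqrt{\alpha'}I_0$. The increasing quantile map has derivative $I_0/I$. The variance bound follows from $\operatorname{Var}F(Z)=\frac12\mathbb E\{F(Z)-F(Z')\}^2$, with $Z'$ an independent copy. ■

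The last lemma is a quantitative martingale coupling. Our use of it follows the embedding method of Bass (1983).

**Lemma 2.3** *Let $\mathcal M^1,\mathcal M^2$ be continuous martingales on $[0,1]$, started at zero, such that $v_1\le\langle\mathcal M^1\rangle_1\le v_2\le\langle\mathcal M^2\rangle_1\le v_3$ for constants $v_1,v_2,v_3$. Then there is a coupling $(J_1,J_2)$ of their terminal laws with $\mathbb E(J_2|J_1)=J_1$ and $\operatorname{Var}(J_2|J_1)\le v_3-v_1$.*

**Proof:** Let $J=\mathcal M^1_1+(v_2-\langle\mathcal M^1\rangle_1)^{1/2}Z$, where $Z$ is an independent standard normal variable. Let $J'$ be the value of $\mathcal M^2$ when its quadratic variation first reaches $v_2$. The bounded martingales $\exp\{it\mathcal M^k+t^2\langle\mathcal M^k\rangle/2\}$ show that $J$ and $J'$ both have law $N(0,v_2)$.

Given $\mathcal M^1_1$, the variable $J$ has mean $\mathcal M^1_1$ and variance at most $v_2-v_1$. Given $J'$, the variable $\mathcal M^2_1$ has mean $J'$ and variance at most $v_3-v_2$. Join the two pairs along $J=J'$, making their other coordinates conditionally independent. ■

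### 2.5.3 Proof of Equations (2.6) to (2.8)

We condition on $U=u$ throughout. All $O(\cdot)$ terms are uniform in the space variables. Recall that $\Delta\asymp s^2$.

**Study of the two bridges.** Put $w=s\Delta/(s+\Delta)$. Given $\xi'=x'$, the density of $\xi$ under $\Pi_1$ is proportional to $p_s(u,x)p_\Delta(x,x')$. That of $U'$ under $\Pi_2$ is proportional to $p_\Delta(u,u')p_s(u',x')$. In each product, the term $A$ at the intermediate point cancels. By Lemma 2.1, both negative log-densities have second derivative

$$s^{-1}+\Delta^{-1}+O(s)=w^{-1}\{1+O(s\Delta)\}.$$

By Lemma 2.2, each of the two conditional laws is that of $F(Z)$ for some $F$ with

$$F'=\sqrt w\,\{1+O(s\Delta)\},\qquad \operatorname{Var}F(Z)=w\{1+O(s\Delta)\}. \tag{2.9}$$

Define $\mathcal Bg(x')=\mathbb E_{\Pi_1}(g(\xi)|\xi'=x')$. Suppose $g\in C^1$ and $0\le\alpha\le g'\le\alpha'$. The Gaussian tails permit differentiation under the integral, which gives

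$$(\mathcal Bg)'(x')=\operatorname{Cov}\big(g(\xi),\ \partial_{x'}\log p_\Delta(\xi,x')\ \big|\ \xi'=x'\big).$$

The second argument has derivative $\Delta^{-1}+O(\Delta)$ in $\xi$. Write the covariance as half the expected product of differences between two independent copies. Then (2.9) gives

$$\alpha\,\frac{s}{s+\Delta}(1-C\Delta)\le(\mathcal Bg)'\le\alpha'\,\frac{s}{s+\Delta}(1+C\Delta). \tag{2.10}$$

The same calculation applies to $G(x')\equiv\mathbb E_{\Pi_2}(\zeta|\xi'=x')$, with $p_s$ in place of $p_\Delta$. It yields

$$G'=\varrho\tau\Delta^{-1/2}\,\frac ws\,\{1+O(s^2)\}=\varrho/\theta+O(s).$$

**Study of the conditional mean.** Let $g_0=\psi-\psi_s(u)-P_\Delta G$. This function has mean zero under $p_s(u,\cdot)$, because $\mathbb E\,G(\xi')=\mathbb E\,\zeta=0$. By Lemma 1.1, for small $\Delta$,

$$0<a_--Cs\le\theta g_0'\le a_++Cs.$$

The operator $P_\Delta\mathcal B$ is a composition of two conditional expectations, so it preserves means under $p_s(u,\cdot)$. By (2.10) and Lemma 1.1, it multiplies nonnegative lower and upper bounds on a derivative by

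$$\lambda_\mp=\frac{s}{s+\Delta}(1\mp C\Delta),\qquad\text{where}\quad 1-\lambda_\mp=\frac\Delta s\{1+O(s)\}>0.$$

Thus $(P_\Delta\mathcal B)^kg_0$ is centered and has derivative at most $C\lambda_+^k$. Its absolute value at $x$ is at most $C\lambda_+^k\,\mathbb E|x-\xi|$. The series $R=\sum_{k\ge0}(P_\Delta\mathcal B)^kg_0$ therefore converges locally uniformly together with its derivative, and $R-P_\Delta\mathcal BR=g_0$. Since $s/(\theta\Delta)=\tau/\sqrt\Delta$,

$$a_-\tau-Cs\le\sqrt\Delta\,R'\le a_+\tau+Cs. \tag{2.11}$$

Define

$$\Psi(x,x')=G(x')+R(x)-\mathcal BR(x').$$

Under $\Pi_1$, its mean given $\xi=x$ is $P_\Delta G(x)+g_0(x)=\psi(x)-\psi_s(u)$. Also $\sqrt\Delta\,|\partial_{x'}\Psi|\le a_+\tau+Cs$, by (2.10) and (2.11). By Lemma 1.1, this function satisfies (2.7) as well as (2.6). It remains to make it the conditional mean of $\zeta$.

**Study of the coupling.** Condition also on $\xi'=x'$. Consider the centered variables

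$$J_1=R(\xi)-\mathcal BR(x')\ \text{ under }\Pi_1,\qquad J_2=\zeta-G(x')\ \text{ under }\Pi_2.$$

For a Brownian motion $B$ and a function $F$ with bounded continuous derivative,

$$F(B_1)-\mathbb E F(B_1)=\int_0^1\mathbb E(F'(B_1)|B_t)\,dB_t.$$

By (2.9) and (2.11), $J_1$ therefore has the terminal law of a continuous martingale whose total quadratic variation lies between $(a_-\tau-Cs)^2$ and $(a_+\tau+Cs)^2$. We represent $U'$ in the same way, and $N$ by an independent Brownian motion. This gives a martingale for $J_2$ whose total quadratic variation is $\tau^2+O(s)$.

Since $a_+<1$, Lemma 2.3 applies for small $\Delta$. Draw $(U,\xi,\xi')$ from $\Pi_1$, and draw $J_2$ from this coupling given $(U,\xi',J_1)$. Then draw $(U',N)$ from its $\Pi_2$-conditional law given $(U,\xi',J_2)$. All functions above are jointly measurable in $(u,x')$. We may thus treat $(U,\xi')$ as time-zero variables in the proof of Lemma 2.3, so that only ordinary regular conditional distributions are needed.

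The resulting law has marginals $\Pi_1$ and $\Pi_2$. It satisfies $\mathbb E(\zeta|U,\xi,\xi')=G(\xi')+J_1=\Psi(\xi,\xi')$, and Lemma 2.3 gives (2.8). ■

## 2.6 Proof of Theorem 2.2

### 2.6.1 Structure of the proof

We may assume that $\eta\le h$ and that $h$ is small. The number $m$ of indices $j$ in (2.4) then satisfies $m\asymp T/\ell$. Let $f$ be the stationary density, let $\vartheta_k=\mu^{(k)}(0)/k!$, and define

$$\mathcal D_{ak}=\frac1{mh}\sum_jZ_{ja}Q_{jk}h^{-k},\qquad \mathcal N_a=\frac1{mh}\sum_jZ_{ja}\Big(S_j-\sum_{k<\beta}\vartheta_kQ_{jk}\Big).$$

Fix $0<\omega\le1/2$. We prove that, when $h$ and $\eta/h$ are small enough in terms of $\omega$,

$$\mathbb P\big(\|\mathcal D/f(0)-\mathrm{Id}\|>\omega\big)\le C_\omega(Th)^{-1/2}, \tag{2.12}$$

$$\mathbb E|\mathcal N_a|\le\{f(0)\|K_a\|_1+\omega\}\Gamma+C\mathcal E. \tag{2.13}$$

Outside the event in (2.12), the vector with entries $h^k(\hat\vartheta_k-\vartheta_k)$ equals $\mathcal D^{-1}\mathcal N$. Hence

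$$|\hat\mu-\mu(0)|\le\frac{|\mathcal N_0|+2\omega|\mathcal N|}{f(0)}.$$

On that event, the error is at most $2L$. We have $(Th)^{-1/2}\le\mathcal E$, and $f(0)\ge c$ by Lemma 2.4 below. The risk is therefore at most $(\|K_0\|_1+C\omega)\Gamma+C_\omega\mathcal E$. Rescaling $\omega$ proves the theorem.

### 2.6.2 Preliminary lemmas

**Lemma 2.4** *We have $f\le C$, $f(0)\ge c$, and $|f'|\le C$ on $[-1,1]$. For $g\in L^2(\mathbb R)$ and $m$ times $t_j$ with spacing $\ell$,*

$$\operatorname{Var}\Big(\frac1{mh}\sum_jg(X_{t_j}/h)\Big)\le\frac{C\|g\|_2^2}{Th}.$$

**Proof:** The density is proportional to $\sigma^{-2}(y)\exp\{2\int_0^y\mu/\sigma^2\}$. Assumption 2.1 gives $f(z)\le Ce^{-c(z-y)}f(y)$ for $0\le y\le z$, and the corresponding bound on the negative half-line. It also bounds $(\log f)'$ on $[-1,1]$. These facts give the bounds on $f$ and the hypothesis of Theorem 1.1. Each summand has variance at most $Ch\|g\|_2^2$, and the correlations with any one summand sum to at most $C/\ell$. ■

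We record three estimates. First, let $X_t^*=\sup_{0\le v\le q\ell}|X_{t+v}-X_t|$. The Gronwall and Burkholder–Davis–Gundy inequalities give

$$X_t^*\le C\ell(1+|X_t|)+\mathcal W_t,\qquad \mathbb E(\mathcal W_t^\nu|\mathcal F_t)\le C_\nu\ell^{\nu/2}\quad(\nu\ge1), \tag{2.14}$$

where $\mathcal W_t$ is a constant times $\sup_{v\le q\ell}|\int_t^{t+v}\sigma(X)dW|$.

Second, $\bar\varepsilon_j$ is $\mathcal F_{(j+1)\ell}$-measurable, and

$$\mathbb E(\bar\varepsilon_j|\mathcal F_{j\ell})=0,\qquad \mathbb E(\bar\varepsilon_j^2|\mathcal F_{j\ell})\le\tau^2/r. \tag{2.15}$$

Third, suppose that variables $V_j$ split into a bounded number of martingale difference sequences, and that $\mathbb E|V_j|^\nu\le ChA^\nu$ with $1\le\nu\le2$. Then Theorem 1.3 gives

$$\Big\|\frac1{mh}\sum_jV_j\Big\|_\nu\le CA\Big(\frac{\ell}{Th}\Big)^{1-1/\nu}. \tag{2.16}$$

From now on, write

$$\chi_j=X_{(j+1)\ell},\qquad \Lambda_j=1+|\chi_j|/h,\qquad t_j=(j+1-q)\ell,\qquad \lambda_j=1+|X_{t_j}|/h.$$

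**Lemma 2.5** *We have*

$$\mathbb E(I_j\Lambda_j^{2\beta}|\mathcal F_{t_j})\le C\lambda_j^{-2},\qquad \mathbb E\big(|Z_{ja}-K_a(\chi_j/h)|\,\Lambda_j^{\beta-1}\,\big|\,\mathcal F_{t_j}\big)\le C\frac\eta h\lambda_j^{-2},$$

*and $\mathbb E\lambda_j^{-2}\le Ch$.*

**Proof:** The last statement follows from $f\le C$. For the others, condition on $\mathcal F_{t_j}$ and put $y=X_{t_j}$. Let $I_j^*$ indicate that $I_j=1$ or $|\chi_j|\le h$.

Suppose $|y|\ge4h$. Since $\ell\le h^2$ and $h$ is small, the first term in (2.14) is at most $|y|/8$. So $I_j^*=1$ requires either $\mathcal W_{t_j}\ge|y|/8$, or $|\bar\varepsilon_{j-l}|\ge|y|/4$ for all $0\le l<q$. By (2.14), and by successive conditioning in (2.15), these events have probability at most $C(\eta/|y|)^{2q}$. It follows that $\mathbb P(I_j^*=1|\mathcal F_{t_j})\le C\lambda_j^{-2q}$, a bound which is trivial for $|y|<4h$.

By (2.14), each conditional $L^\nu$ norm of $\Lambda_j$ is at most $C_\nu\lambda_j$. The Cauchy–Schwarz inequality gives

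$$\mathbb E(I_j^*\Lambda_j^\nu|\mathcal F_{t_j})\le C\lambda_j^{\nu-q}. \tag{2.17}$$

Taking $\nu=2\beta$ proves the first bound.

Let $D=\max_{0\le l<q}|\bar Y_{j-l}-\chi_j|$, whose conditional $L^2$ norm is at most $C\eta\lambda_j$. We have $|Z_{ja}-K_a(\chi_j/h)|\le CI_j^*D/h$. When $I_j=1$ this is the Lipschitz bound. When $I_j=0$, the left side vanishes unless $|\chi_j|\le h$, and in that case $D>h$. The Cauchy–Schwarz inequality and (2.17) with $\nu=2\beta-2$ prove the second bound. ■

Let $\mathbb E_j$ and $\|\cdot\|_{j,\nu}$ denote the conditional expectation and $L^\nu$ norm given $\mathcal F_{(j+1)\ell}$. The weights $Z_{ja}$ are measurable with respect to this $\sigma$-algebra.

**Lemma 2.6** *The following hold for $0\le k<\beta$.*

*(i) $|\mathbb E_jS_j-\mu(\chi_j)|\le C\ell\Lambda_j$ and $\|S_j\|_{j,2}\le C\Lambda_j\eta/\ell$.*

*(ii) $\|Q_{jk}-\chi_j^k\|_{j,3/2}\le C\eta h^{k-1}\Lambda_j^k$.*

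*(iii) $|\mathbb E_jQ_{jk}-\chi_j^k|\le1\{k=2\}\,\kappa\tau\sigma(0)\sqrt\Delta+C(\ell+\eta^2h)\Lambda_j^k$.*

**Proof:** By (2.15), $\mathbb E_jS_j$ is an average of $\mathbb E_j\mu(X_v)$ over times $v\in[(j+1)\ell,(j+3)\ell]$. We have $|\mu\mu'+\frac12\sigma^2\mu''|(y)\le C(1+|y|)$, so Itô's formula gives the first bound in (i). The second follows from (2.14) and (2.15).

For (ii), put $D_l=\bar Y_{j+l}-\chi_j$. Then

$$Q_{jk}-\chi_j^k=\sum_{\emptyset\ne\mathcal S\subseteq\{1,\dots,k\}}\chi_j^{k-|\mathcal S|}\prod_{l\in\mathcal S}D_l. \tag{2.18}$$

We have $|D_l|\le X^*_{(j+1)\ell}+|\bar\varepsilon_{j+l}|$. By successive conditioning, a product of $d$ distinct block errors has conditional $L^2$ norm at most $(\tau\eta)^d$. Hölder's inequality with $\frac23=\frac12+\frac16$ and (2.14) then give

$$\Big\|\prod_{l\in\mathcal S}D_l\Big\|_{j,3/2}\le C(\eta\Lambda_j)^{|\mathcal S|}.$$

Since $|\chi_j|\le h\Lambda_j$ and $\eta\le h$, this proves (ii).

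For (iii), the terms of (2.18) with $|\mathcal S|=1$ contribute at most $C\ell\Lambda_j^k$, because $|\mathbb E_jD_l|\le C\ell\Lambda_j$. If $k\ge3$, the other terms contribute at most $C\eta^2h\Lambda_j^k$. Only $\mathbb E_j(D_1D_2)$, for $k=2$, remains.

Since $D_1$ is $\mathcal F_{(j+2)\ell}$-measurable, the error $\bar\varepsilon_{j+2}$ drops out, and

$$\mathbb E_j(D_1D_2)=\mathbb E_j\{\bar\varepsilon_{j+1}(\bar X_{j+2}-\chi_j)\}+O(\ell\Lambda_j^2).$$

By the Itô isometry and the Lipschitz property of $\sigma$,

$$\big\|\bar X_{j+2}-\chi_j-\sigma(0)(\bar W_{j+2}-W_{(j+1)\ell})\big\|_{j,2}\le C(\ell+h\sqrt\ell)\Lambda_j\le C\eta h\Lambda_j.$$

Multiplying this remainder by $\bar\varepsilon_{j+1}$ costs at most $C\eta^2h\Lambda_j$. Finally, for $i$ in block $j+1$,

$$\mathbb E_j\{\varepsilon_i(\bar W_{j+2}-W_{(j+1)\ell})\}=\mathbb E_j\{\varepsilon_i(W_{(i+1)\Delta}-W_{i\Delta})\}.$$

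Earlier increments drop out because $\varepsilon_i$ is conditionally centered, and later ones because $W$ is a martingale. The right side is at most $\kappa\tau\sqrt\Delta$ in absolute value. Averaging over $i$ proves (iii). ■

### 2.6.3 Proof of Equation (2.12)

By Lemma 2.4, the variable $(mh)^{-1}\sum_jK_a(\chi_j/h)(\chi_j/h)^k$ has mean $f(0)1\{a=k\}+O(h)$ and variance at most $C/(Th)$. It differs from $\mathcal D_{ak}$ by $(mh)^{-1}\sum_jV_j$, where

$$V_j=Z_{ja}(Q_{jk}-\chi_j^k)h^{-k}+\{Z_{ja}-K_a(\chi_j/h)\}(\chi_j/h)^k.$$

Lemmas 2.5 and 2.6(ii) give

$$\mathbb E(|V_j|\,|\,\mathcal F_{t_j})\le C(\eta/h)\lambda_j^{-2},\qquad \mathbb E|V_j|^{3/2}\le Ch.$$

The variables $V_j-\mathbb E(V_j|\mathcal F_{t_j})$ are martingale differences along each residue class modulo $q+\beta$. By (2.16), their normalized sum has $3/2$-moment at most $C(Th)^{-1/2}$.

The normalized sum of the conditional means is at most $C(\eta/h)(mh)^{-1}\sum_j\lambda_j^{-2}$ in absolute value. By Lemmas 2.4 and 2.5, $(mh)^{-1}\sum_j\lambda_j^{-2}$ has bounded mean and variance at most $C/(Th)$. Taking $h$ and $\eta/h$ small, and applying the Markov and Chebyshev inequalities, proves (2.12). ■

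### 2.6.4 Proof of Equation (2.13)

Taylor's formula and Lemma 2.6 give

$$\Big|\mathbb E_j\Big(S_j-\sum_{k<\beta}\vartheta_kQ_{jk}\Big)\Big|\le\Gamma+C(h^\beta+\ell+\eta^2h)\Lambda_j^\beta.$$

By Lemmas 2.4 and 2.5,

$$h^{-1}\mathbb E|Z_{ja}|\le f(0)\|K_a\|_1+C(h+\eta/h),\qquad \mathbb E(|Z_{ja}|\Lambda_j^\beta)\le Ch.$$

The conditional means therefore contribute no more than the right side of (2.13).

The centered terms are martingale differences along each residue class modulo $\beta$. By (2.16) with $\nu=2$, the terms $Z_{ja}(S_j-\mathbb E_jS_j)$ contribute at most $C\eta/\sqrt{\ell Th}$. With $\nu=3/2$, the terms $Z_{ja}(Q_{jk}-\mathbb E_jQ_{jk})$ for $k\ge1$ contribute at most

$$C\eta\{\ell/(Th)\}^{1/3}\le C\{\ell+(Th)^{-1/2}\}\le C\mathcal E.\qquad\blacksquare$$

## 2.7 Proof of Theorem 2.3

The upper bounds were obtained in Section 2.4. We prove two lower bounds.

**Study of the sampling step.** Conclusion 2 is trivial for $\kappa=0$, so let $\kappa>0$. Choose positive $\kappa_0<\kappa$, $\tau_0<\tau$ and $M_0<M$, and choose $\sigma_0\in(\underline\sigma,\bar\sigma)$. Let

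$$\mu(y)=-y-M_0e^{-y^2/2},\qquad \sigma\equiv\sigma_0.$$

This pair satisfies Assumption 2.3 and has $\mu''(0)=M_0$. It satisfies every inequality of Assumption 2.1 with a positive margin.

We check that $(\mu_s,\sigma_s)$ satisfies Assumption 2.1 for small $s$. By (2.5) and Lemma 1.1, $\|\mu_s-\mu\|_\infty\le Cs$. The flow $X_s^y$ has $\partial_yX_s^y=\exp\int_0^s\mu'(X_v^y)dv=1+O(s)$. Repeated differentiation gives $\partial_y^kX_s^y=O(s)$ for $k\ge2$, with deterministic bounds that are uniform in $y$. The same estimates therefore hold for $\phi_s$ and its inverse. By (2.2), uniformly in $y$,

$$\sigma_s=\sigma_0+O(s),\qquad \sigma_s'=O(s),\qquad \mu_s^{(k)}(\phi_s(y))=\mathbb E\,\mu^{(k)}(X_s^y)+O(s)\quad(1\le k\le\beta).$$

In particular, $\|\mu_s^{(k)}\|_\infty\le\|\mu^{(k)}\|_\infty+O(s)$ and $\mu_s''(0)\to M_0$, as required.

Now apply Theorem 2.1 with $\tau_0$ in place of $\tau$, with $\varrho=\kappa_0$, and with $\theta=2\kappa_0/\sigma_0$. Then $a_-=a_+=\kappa_0$, so both error sequences satisfy Assumption 2.2 for small $\Delta$. The observations coincide, while

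$$\mu_s(0)-\mu(0)=\kappa_0\tau_0\sigma_0M_0\sqrt\Delta\,\{1+o(1)\}.$$

For every $n$, any estimator has risk at least half this difference in one of the two models. Letting the four constants increase to $\kappa,\tau,\bar\sigma,M$ proves conclusion 2, and with Section 2.4.2 it proves conclusion 3.

**Study of the time span.** This bound is the usual noise-free one. Take zero errors, $\sigma\equiv\bar\sigma$ and $h=T^{-1/(2\beta+1)}\le1$. Compare the drifts $-y$ and $-y+ch^\beta g(y/h)$, where $g$ is smooth, is supported in $[-1,1]$, and equals $1$ near $0$. Both satisfy Assumption 2.1 for small $c$.

The logarithm of the ratio of their stationary densities is bounded. By Girsanov's theorem, the Kullback–Leibler divergence between the two laws of the path on $[0,T]$ is at most $C+CTh^{2\beta+1}\le C$. The two-point bound (Tsybakov, 2009, Theorem 2.2) says that, when this divergence is bounded, the maximal risk is at least a constant times the distance between the two parameter values. Thus $\mathcal R(n,\Delta)\ge cT^{-\beta/(2\beta+1)}$. Together with conclusion 2 and Section 2.4.1, this proves conclusion 1. ■

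# Chapter 3. Conclusion

Under Assumption 2.3, sequentially unbiased errors can make a diffusion indistinguishable from its own short-horizon forecast. By (2.5), the difference between the two drifts is the gap in Jensen's inequality. It vanishes in linear models, and otherwise it is of order $\sqrt\Delta$ wherever the drift has nonzero curvature.

Over the class of Assumptions 2.1 and 2.2 with $\kappa>0$, this is the only effect of the errors on the minimax rate. An estimator based on Lee's shifted block averages attains that rate. For $\beta\ge3$ and long records, it also comes arbitrarily close to the exact constant.

We have not determined the constant for $\beta=2$, and our choices of $r$ and $h$ depend on the constants of the class. A data-driven choice, and an extension of the coupling to several dimensions, remain open.
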